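# Outlier detection in random-design regression from the fewest possible good observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies exact outlier detection in the mean shift linear model. Kong, Bondell and Wu proved detection consistency when the errors have $2k$ moments, the shifts are of larger order than $n^{1/(2k)}$, and more than half of the $n$ observations are good. We keep their conditions on the errors and the size of the shifts, and show that $(k+1)p$ good observations suffice, where $p$ is the fixed number of predictors. We assume that there is no intercept, that the covariate vectors are independent and identically distributed with $2k$ moments and regular unimodal projections, and that the shifts do not depend on them. If a fixed number $a$ of the outliers are instead adversarial, with shifts that dominate their covariates, the number becomes $a+(k+1)p$. With one good observation fewer, no method is consistent under these conditions, even for normal data. For sparse high-dimensional regression with subexponential covariates we give an explicit sufficient number of good observations. When this number diverges and is $o(n)$, it is sharp up to a factor $1+o(1)$ for normal data with nonrandom shifts of polynomial minimum size.

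**Key words and phrases:** Mean shift model, Minimax lower bound, Oblivious outliers, Outlier detection consistency, Penalized regression, Robust regression

## 1 Introduction

Robust regression usually starts from the premise that most of the data are good. We ask how far this premise can be relaxed when the aim is to identify every outlier. We work with the mean shift model

$$y_i=X_i\beta_0+\gamma_{i0}+\epsilon_i,\qquad i=1,\dots,n,$$

where $X_i$ is a $p$ dimensional row vector and observation $i$ is an outlier if $\gamma_{i0}\ne0$ (She and Owen, 2011). Let $G=\{i:\gamma_{i0}=0\}$ be the set of good points, let $m=|G|$, and let $\pi_n$ be a nonrandom lower bound on the nonzero $|\gamma_{i0}|$.

Kong, Bondell and Wu (2018) call an estimator $\hat\gamma$ outlier detection consistent if its signs agree with those of $\gamma_0$ with probability tending to one. Their main result, Theorem 3, establishes this property for an adaptive L1 penalty started from least trimmed squares (Rousseeuw, 1984). It assumes errors with $2k$ moments, $\pi_nn^{-1/(2k)}\to\infty$, an irrepresentable condition linking the fixed design to the signs of the shifts, and $m>n/2$. Their high dimensional version needs subgaussian errors and $\pi_n\gg n^{1/2}(\log n)^{1/4}$. For normal errors, Insolia et al. (2022) later gave necessary and sufficient conditions for simultaneous variable selection and outlier detection, expressed through the separation between the true model and its closest competitor.

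A majority of outliers can be tolerated when the design is random and the shifts do not depend on it. Such outliers are called oblivious, and the work on them is the closest to ours. Nguyen and Tran (2013) recover the signs of $\beta_0$ and $\gamma_0$ with an extended LASSO under a normal design, and their condition requires $m$ to be at least of order $n^{1/2}$. d'Orsi, Novikov and Steurer (2021) show that the Huber estimator has the optimal error $O\{(np)^{1/2}/m\}$ once $m\gtrsim(np)^{1/2}$. When all disturbances, including those of the outliers, are symmetric and unimodal, Compton and Schramm (2026) estimate $\beta_0$ consistently for $m\gg p^{3/4}n^{1/4}$, up to logarithms. Without noise, $p+1$ good points identify $\beta_0$, and the remaining difficulty is computational (Diakonikolas et al., 2025). In computer vision, Stewart (1995) handles a majority of uniformly distributed outliers by choosing the fit least likely to have arisen by chance.

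We show that a bounded number of good points suffices in the presence of noise, and we determine that number. Under the error and signal conditions of Kong, Bondell and Wu, a regular random design and oblivious shifts, their requirement $m>n/2$ can be replaced by

$$m\ge(k+1)p,$$

with no irrepresentable condition. If a fixed number $a$ of outliers are adversarial, with shifts that dominate their covariates, the requirement is $m\ge a+(k+1)p$. Neither number can be lowered. For normal data with oblivious shifts and fixed $m>p$, the critical size of the shifts is $n^{p/\{2(m-p)\}}$. We also obtain the leading constant of the critical $m$ for sparse high dimensional normal models, when that number diverges and is $o(n)$ and $\pi_n$ is polynomial in $n$.

These results cannot be derived from a worst case estimation bound for oblivious outliers. Such a bound is at least of order $(np)^{1/2}/m$ (d'Orsi, Novikov and Steurer, 2021), which for fixed $m>2p$ far exceeds the shifts that we detect. Our method uses the gap that separates the good residuals from the others. A wrong coefficient vector can easily have a few small residuals, but it is unlikely to have them with an empty band around them.

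The extension has a price. Our estimator differs from that of Kong, Bondell and Wu, and we have no efficient algorithm for growing $p$. We also use a random design and no intercept. Section 3.3 shows that detection is impossible for $m\le n/2$ if either restriction is dropped.

Section 2 describes the method, and Section 3 gives the theory for fixed $p$. Section 4 treats the high dimensional case. The proofs are in the Appendix.

## 2 Methodology

Write $r_i(b)=y_i-X_ib$, and let $\|\cdot\|$ be the Euclidean norm. The method uses a threshold $t=t_n>0$ and an integer $h=h_n$. From an initial fit $\tilde\beta$, with residuals $\tilde\gamma_i=r_i(\tilde\beta)$, we compute

$$\hat\gamma_i=\tilde\gamma_i\,1(|\tilde\gamma_i|>t),\qquad \hat\beta\in\arg\min_b\sum_{i:\hat\gamma_i=0}r_i(b)^2+\lambda_n\sum_{j=1}^p|b_j|. \tag{1}$$

### 2.1 Robust initial estimator

Call $S(b)=\{i:|r_i(b)|\le t\}$ the window of $b$. With $\hat F_u=n^{-1}\sum_i1(X_iu>0)$, define

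$$D(b)=\sup_{\|u\|=1,\ x\in\mathbb R}\Big|\sum_{i=1}^n\{1(X_iu>0)-\hat F_u\}\,1\{r_i(b)>x\}\Big|.$$

This measures the dependence between residuals and covariates in the manner of Blum, Kiefer and Rosenblatt (1961). Compton and Schramm (2026) use related half-space comparisons. Our criterion is

$$W(b)=\frac1{|S(b)|}\sum_{i\in S(b)}\Big\{r_i(b)^2+\frac{\|X_i\|^2}{p}\Big\}+\frac{D(b)^2}{np\log(2p)+h^2} \tag{2}$$

if $|S(b)|\ge h$, and $W(b)=\infty$ otherwise. Let $\tilde\beta$ be any measurable choice with $W(\tilde\beta)\le\inf_bW(b)+1$.

Least trimmed squares averages the $h$ smallest squared residuals. In contrast, (2) averages over the whole window, so it is small only if the residuals in the window cluster near zero. The term $\|X_i\|^2/p$ discourages windows made of leverage points. The last term uses all observations, outliers included, to narrow the region in which a false fit can occur.

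### 2.2 Algorithm

The $O(n^2)$ hyperplanes $r_i(b)=\pm t$ and $r_i(b)=r_j(b)$ cut $\mathbb R^p$ into $O(n^{2p})$ faces. On each face $S(b)$ and $D(b)$ are constant, and $W$ is a convex quadratic or is infinite. The supremum over $u$ involves $O(n^p)$ sign patterns. Enumeration therefore has a cost that is polynomial in $n$ for fixed $p$ and exponential in $p$, as for exact least trimmed squares.

### 2.3 Tuning parameters

The integer $h$ is a lower bound on $m$, like the truncation number of least trimmed squares. With no adversarial outliers, the single choice $h=(k+1)p$ serves for every $m$ from $(k+1)p$ to $n$. The square $t^2$ plays the role of the penalty level $\mu_n$ of Kong, Bondell and Wu. They require $\mu_n^k/n\to\infty$ and $\mu_n=o(\pi_n^2)$, and for any such $\mu_n$ we may take $t=\mu_n^{1/2}$.

## 3 Theoretical results

In this section $p$ is fixed, while $\beta_0$, $\gamma_0$, $m$, $h$ and $a$ may depend on $n$. We write $\hat\gamma=_s\gamma_0$ if the signs agree elementwise.

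### 3.1 Outlier detection consistency

The first two conditions are those of Kong, Bondell and Wu, and we keep their labels.

**(A)** The errors are independent, with a common law not depending on $n$, and $E(\epsilon_1^{2k})<\infty$ for a positive integer $k$.

**(C1)** $\pi_nn^{-1/(2k)}\to\infty$.

**Conditions (R)**

**(R1)** There is a nonrandom set $O$ of at most $a$ outliers with the following property. For $i\notin O$, the shifts $\gamma_{i0}$ are nonrandom, and the rows $X_i$ are independent copies of a random row $X_0$, independent of the errors. For $i\in O$, both $X_i$ and $\gamma_{i0}$ are arbitrary and may depend on all other variables.

**(R2)** There is a constant $K\ge1$ such that, for each unit vector $u$, the variable $X_0u$ has a unimodal density $f_u$ with $K^{-1}1(|x|\le K^{-1})\le f_u(x)\le K$.

**(R3)** $\max_{i\in O}\|X_i\|/|\gamma_{i0}|\to0$ in probability.

For fixed $p$, the law of $X_0$ does not depend on $n$. With $a=0$, Condition (R1) is the mean shift model with a random design, and (R3) is vacuous. The shifts need not be symmetric, bounded or spread out. Condition (R2) holds for centered multivariate $t$ laws. It also holds for every centered nondegenerate log-concave law, by the density bounds of Lovász and Vempala (2007, Section 5). Condition (R3) prevents a bounded change of $\beta_0$ from absorbing the shift of an adversarial point.

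Our main theorem is the following.

**Theorem 1.** *Assume (A), (C1), (R1)–(R3) and $E\|X_0\|^{2k}<\infty$. Suppose that, for a constant $\delta>0$,*

$$\max\{a+(k+1)p,\ (1+\delta)a\}\le h\le m.$$

*If $tn^{-1/(2k)}\to\infty$ and $2t\le\pi_n$, then $\mathrm{pr}(\hat\gamma=_s\gamma_0)\to1$.*

With $a=0$, all but $(k+1)p$ observations may be outliers. With $a=n-m$ and $h=\lceil n/2\rceil$, the theorem covers any fixed fraction of adversarial outliers below one half.

Theorem 1 follows from a general relation between the number of good points and the size of the shifts. For $\ell>p$, define

$$\Delta_n(\ell)=(n/\ell)^{p/\{2(\ell-p)\}}.$$

**Theorem 2.** *Assume (A) with $k=1$, (R1)–(R3) and $E\|X_0\|^2<\infty$. Let $(1+\delta)a\le h\le m$ for a constant $\delta>0$, and let $h-a>p$ and $2t\le\pi_n$. If*

$$t/\Delta_n(h-a)\to\infty,\qquad \max_i|\epsilon_i|+\max_{i\notin O}\|X_i\|=o_p(t),$$

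*then $\|\tilde\beta-\beta_0\|=O_p(1)$ and $\mathrm{pr}(\hat\gamma=_s\gamma_0)\to1$.*

Exact detection gives full efficiency relative to an oracle that knows $G$.

**Corollary 1.** *Under the conditions of Theorem 1 or 2, with probability tending to one, $\hat\beta$ is a LASSO estimator computed from the good points alone. If also $\lambda_n=0$, $E(\epsilon_1)=0$ and $m\to\infty$, then $m^{1/2}(\hat\beta-\beta_0)$ converges in law to $N[0,E(\epsilon_1^2)\{E(X_0^{\rm T}X_0)\}^{-1}]$.*

In particular, $\hat\beta$ selects variables consistently whenever the oracle LASSO does.

### 3.2 Optimality

By *normal data* we mean $X_0\sim N(0,I_p)$ and $\epsilon_i\sim N(0,1)$. A procedure is any possibly randomized estimator $\hat G$ of $G$. It may know $m$, $a$, $\pi_n$ and these two laws.

**Theorem 3.** *Consider normal data with fixed $p$, and any sequence of procedures.*

*(i) Let $a=0$, $m>p$, $\pi_n\ge1$ and $\pi_n/\Delta_n(m)\to0$. There are parameters with exactly $m$ good points and all other shifts at least $\pi_n$ in magnitude for which $\mathrm{pr}(\hat G=G)\to0$.*

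*(ii) Fix integers $k\ge1$ and $a\ge0$, and let $m=a+(k+1)p-1$. There are models with $m$ good points that satisfy (A), (C1) and (R1)–(R3) and for which $\limsup\mathrm{pr}(\hat G=G)\le1/2$. If $a=0$, they can be chosen so that $\mathrm{pr}(\hat G=G)\to0$.*

**Remark.** Part (ii) shows that the count in Theorem 1 is exact for every fixed $p$, $k$ and $a$. For normal data the maxima in Theorem 2 are $O_p\{(\log n)^{1/2}\}$. Hence, for $a=0$ and fixed $m>p$, detection is possible when $\pi_n\gg n^{p/\{2(m-p)\}}$ and impossible when $\pi_n\ll n^{p/\{2(m-p)\}}$.

### 3.3 Fixed designs

Suppose that the design is fixed, has no zero row, and $m\le n/2$. Choose $v$ with $\min_i|X_iv|\ge\pi_n$, and disjoint sets $G,G'$ of size $m$. Let $\gamma_i$ equal $0$ on $G$, $X_iv$ on $G'$ and $2X_iv$ elsewhere. The parameters $(\beta,\gamma)$ and $(\beta+v,\gamma-Xv)$ give the same law but have good sets $G$ and $G'$, so consistent detection is impossible. The same example applies to a random design with an intercept, with $v$ in the intercept direction.

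When $h>n/2$, our estimator also works for fixed designs, which may include a column of ones. The argument is the usual one for trimmed estimators.

**Proposition 1.** *Let $X$ and $\gamma_0$ be nonrandom, and assume (A). Let $n/2<h\le m$ and $n^{1/(2k)}\le t\le\pi_n/2$. Suppose that $\sum_i\|X_i\|^2=O(n)$ and $\max_i\|X_i\|=o(t)$. Suppose also that, for a constant $c>0$, the smallest eigenvalue of $\sum_{i\in I}X_i^{\rm T}X_i$ is at least $cn$ for every $I\subseteq G$ with $|I|\ge h+m-n$. Then $\mathrm{pr}(\hat\gamma=_s\gamma_0)\to1$.*

## 4 Extension to the high dimensional case

Now let $p$ depend on $n$, and suppose that $\beta_0$ has at most $q$ nonzero entries, where $1\le q\le\min(n,p)$ is given. Restrict the supremum defining $D$ to vectors $u$ with at most $2q$ nonzero entries. For a set $J$ of $q$ predictors and $b$ supported in $J$, put

$$W(J,b)=\frac1{|S(b)|}\sum_{i\in S(b)}\Big\{r_i(b)^2+\frac{\|X_{i,J}\|^2}{q}\Big\}+\frac{D(b)^2}{nq\log(2p)+h^2} \tag{3}$$

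if $|S(b)|\ge h$, and $W(J,b)=\infty$ otherwise. For $q=p$ this is (2).

In high dimensions a single observation can pull its own fitted value a long way, so we use deleted residuals. Let $\tilde\beta^{(i)}$ minimize (3) over $(J,b)$, to within $1$, on the sample without observation $i$. Set $\tilde\gamma_i=r_i(\tilde\beta^{(i)})$ and apply (1).

### 4.1 Theoretical results

**Conditions (H)**

**(H1)** All rows are independent copies of $X_0$, independent of the errors. The shifts are nonrandom outside a nonrandom set $O$ of at most $a$ outliers. For $i\in O$, the shift $\gamma_{i0}$ is a function of $X_i$.

**(H2)** There is a constant $K\ge1$, not depending on $n$, such that every unit vector $u$ with at most $2q$ nonzero entries satisfies the density condition in (R2) and $E\exp(|X_0u|/K)\le2$.

Condition (H1) makes the observations independent, while allowing the shifts in $O$ to depend on their own covariates. Condition (H2) holds for centered log-concave rows whose covariance eigenvalues are bounded away from zero and infinity. For $x>1$, define

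$$m^*(x)=q\Big\{1+\frac{\log(p/q)+\frac12\log(n/q)}{\log x}\Big\}.$$

**Theorem 4.** *Assume (A), (H1) and (H2), and let $n^{1/(2k)}\le t\le\pi_n/2$. Suppose that $h-a\to\infty$ and that, for a constant $\delta>0$,*

$$\max\{a+(1+\delta)m^*(t),\ (1+\delta)a\}\le h\le m-1.$$

*Then $\mathrm{pr}(\hat\gamma=_s\gamma_0)\to1$, and with probability tending to one $\hat\beta$ is a LASSO estimator computed from the good points alone.*

**Theorem 5.** *Consider normal data with $a=0$. Suppose that $\pi_n\to\infty$, $\log\pi_n=O(\log n)$, $1\le m=o(n)$, and $m\le(1-\delta)m^*(\pi_n)$ for a constant $\delta\in(0,1)$. For any sequence of procedures there are parameters, with at most $q$ nonzero coefficients, exactly $m$ good points and all other shifts at least $\pi_n$ in magnitude, for which $\mathrm{pr}(\hat G=G)\to0$.*

**Remark.** Take normal data with $a=0$ and $\log\pi_n\asymp\log n$, and let $t=\pi_n/2$. If $m^*(\pi_n)\to\infty$ and $m^*(\pi_n)=o(n)$, the two theorems show that the minimax probability of exact detection passes from zero to one at $m=\{1+o(1)\}m^*(\pi_n)$.

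For these random designs, Theorem 4 relaxes three requirements of Corollary 3 of Kong, Bondell and Wu. Subgaussian errors are replaced by $2k$ moments. The condition $\pi_n\gg n^{1/2}(\log n)^{1/4}$ is replaced by $\pi_n\ge2n^{1/(2k)}$. For $a=0$, a good majority is replaced by a diverging number of good points of order $q+q\log p/\log n$.

## Appendix: Proofs

We use (3) throughout, so the case of fixed $p$ is $q=p$. A vector is $s$-sparse if it has at most $s$ nonzero entries. We use the fact that a Euclidean ball of radius $s$ in $\mathbb R^q$ has volume at most $(5s/\sqrt q)^q$.

### A.1 Auxiliary lemmas for the upper bounds

In this subsection we assume (R1), and (R2) for $2q$-sparse unit vectors. We also assume that $\beta_0$ is $q$-sparse and that

$$\ell:=h-a>q,\qquad h\le B\ell$$

for a constant $B$. If $h\ge(1+\delta)a$, we may take $B=1+1/\delta$. Put

$$z_i=\gamma_{i0}+\epsilon_i,\qquad d=q\log(2p),\qquad H=(nd+h^2)^{1/2}.$$

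We condition on the errors. The $z_i$ with $i\notin O$ are then fixed, and the corresponding rows remain independent copies of $X_0$. None of the bounds below depends on the values of the errors.

Define

$$Z=\sup_{u,c,I}\Big|\sum_{i\notin O}\{1(X_iu>c)-\mathrm{pr}(X_0u>c)\}\,1(z_i\in I)\Big|,$$

where $u$ ranges over $2q$-sparse unit vectors, $c$ over $\mathbb R$, and $I$ over all intervals. By Sauer's lemma, the sets $\{(x,z):xu>c,\ z\in I\}$ pick out at most $p^{2q}(N+1)^{2q+3}$ subsets of any $N$ points. Their Vapnik–Chervonenkis dimension is therefore $O(d)$.

For a class of dimension $O(d)$ and at most $n$ independent points, the expected supremum of the centered counts is $O\{(nd)^{1/2}\}$. See Vershynin (2018, Theorem 8.3.23), whose proof by symmetrization does not use identical distribution. Thus, for an absolute constant $C$,

$$E(Z)\le C(nd)^{1/2}\le CH. \tag{4}$$

Fix $V\ge1$, and put $M=\sqrt V H$ and $L=41K^4M$. Let $\rho^*$ be the smallest length of a closed interval containing more than $L$ of the $z_i$, $i\notin O$, counted with multiplicity. Set $\rho^*=\infty$ if there is no such interval.

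**Lemma 1.** *We have $D(\beta_0)\le2(Z+a)$. If $Z\le M$, then every $q$-sparse $b$ with $D(b)\le M$ satisfies $\|b-\beta_0\|\le2K\rho^*$.*

*Proof.* Let $F_u=\mathrm{pr}(X_0u>0)$. Both $n|\hat F_u-F_u|$ and $|\sum_i\{1(X_iu>0)-F_u\}1(z_i>x)|$ are at most $Z+a$. Since $r_i(\beta_0)=z_i$, the first claim follows.

For the second, suppose that $\rho=\|b-\beta_0\|>2K\rho^*$, and put $u=(b-\beta_0)/\rho$. Let $I=[x_0,x_0+\rho^*]$ be an interval as in the definition of $\rho^*$. Its existence implies $n>L$. Put $x=x_0+\rho^*-\rho/(2K)<x_0$. Since $a\le h\le M$,

$$\sum_{i=1}^n\{1(X_iu>0)-\hat F_u\}\{1(z_i>x)-1(z_i-\rho X_iu>x)\}\le D(\beta_0)+D(b)\le5M. \tag{5}$$

Both factors in a summand are nonnegative if $X_iu>0$, and both are nonpositive otherwise. Hence every summand is nonnegative. If $z_i\in I$ and $X_iu>1/(2K)$, the summand equals

$$1-\hat F_u\ge1-F_u-2M/n\ge K^{-2}-2M/L\ge1/(2K^2).$$

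By (R2), $\mathrm{pr}\{X_0u>1/(2K)\}\ge1/(2K^2)$. So there are at least $L/(2K^2)-Z\ge L/(4K^2)$ such indices. The left side of (5) is then at least $L/(8K^4)>5M$, a contradiction. ∎

Put $U=4BV$. For a nonzero $2q$-sparse vector $v$, let $\mathcal E(v)$ be the event that some set $S$, disjoint from $O$ and with $|S|\ge\ell$, satisfies

$$\sum_{i\in S}(z_i-X_iv)^2\le U|S|,\qquad |z_i-X_iv|>t/2\quad\text{for all } i\notin S\cup O.$$

The first bound in the next lemma is where the gap is used. It does not involve $n$, although $S$ ranges over all subsets.

**Lemma 2.** *Let $\rho=\|v\|$. Then*

$$\mathrm{pr}\{\mathcal E(v)\}\le\Big\{\frac{12eK^3\sqrt U}{\min(t,\rho)}\Big\}^{\ell}. \tag{6}$$

*If $\rho\le4K\rho^*$, then also*

$$\mathrm{pr}\{\mathcal E(v)\}\le\Big(\frac{12e^2KL\sqrt U}{\ell\rho}\Big)^{\ell}. \tag{7}$$

*Proof.* All indices in this proof lie outside $O$. The variables $r_i=z_i-X_iv$ are independent, with unimodal densities $g_i(x)=\rho^{-1}f_u\{(z_i-x)/\rho\}$, where $u=v/\rho$. We have $g_i\le K/\rho$ everywhere, and $g_i\ge1/(K\rho)$ on an interval of length $2\rho/K$.

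Let $w_i=\mathrm{pr}(|r_i|\le t/2)$, and fix $|x|\le t/4$. The set $\{g_i\ge g_i(x)/K^2\}$ is an interval that contains $x$ and has length at least $2\rho/K$. Its intersection with $[x-t/4,x+t/4]$ therefore has length at least $\min(t,\rho)/(4K)$. It follows that

$$g_i(x)\le4K^3w_i/\min(t,\rho)\qquad(|x|\le t/4).$$

Put $\alpha=\min(t,\rho)/(12K^3\sqrt U)$. Using $\int e^{-x^2/U}dx\le2\sqrt U$ and $e^{-s^2}\le1/s$ for $s>0$, we obtain

$$E\{e^{-r_i^2/U}1(|r_i|\le t/2)\}\le\frac{8K^3\sqrt U\,w_i}{\min(t,\rho)}+e^{-t^2/(16U)}w_i\le\frac{w_i}{\alpha}.$$

Define $\Lambda(x)=\alpha e^{-x^2/U}$ for $|x|\le t/2$, and $\Lambda(x)=1$ otherwise. Then $E\Lambda(r_i)\le w_i+(1-w_i)=1$. Also $\Lambda(x)\ge\alpha e^{-x^2/U}$ for all $x$, because $\alpha e^{-t^2/(4U)}\le2\alpha\sqrt U/t\le1$. On $\mathcal E(v)$ we thus have $\prod_i\Lambda(r_i)\ge(\alpha/e)^{|S|}$. If $\alpha\ge e$, this is at least $(\alpha/e)^\ell$, and Markov's inequality gives (6). If $\alpha<e$, then (6) is trivial.

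For (7), partition the line into half-open cells of length $1/(4K)$, with a mode of $f_u$ as an endpoint. On the two cells adjacent to the mode, $f_u\le K$. On any other cell, the supremum of $f_u$ is at most its average over the neighboring cell nearer the mode. The suprema over all cells therefore sum to at most $2K+4K$.

For fixed $x$, each cell contains at most $L$ of the points $(z_i-x)/\rho$, since it corresponds to a half-open interval of length $\rho/(4K)\le\rho^*$. Hence $\sum_ig_i(x)\le6KL/\rho$, and $\sum_iEe^{-r_i^2/U}\le12KL\sqrt U/\rho$.

On $\mathcal E(v)$, the $\ell$ smallest $r_i^2$ sum to at most $U\ell$. A union bound and Markov's inequality give

$$\mathrm{pr}\{\mathcal E(v)\}\le e^\ell\sum_{|S|=\ell}\prod_{i\in S}Ee^{-r_i^2/U}\le\frac{e^\ell}{\ell!}\Big(\frac{12KL\sqrt U}{\rho}\Big)^\ell.$$

Now (7) follows from $\ell!\ge(\ell/e)^\ell$. ∎

**Lemma 3.** *Let $2\le\rho_0\le t$ and $\kappa>0$, and put*

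$$R=1+\sqrt{nd}/\ell,\qquad \Gamma=1+(\kappa/t)\sqrt{\min\{q,\log(8n)\}}.$$

*Let $\mathcal T$ be the event that $Z\le M$ and $\max_{i\notin O}\max_j|X_{ij}|\le\kappa$. Let $\mathcal F$ be the event that some $(J,b)$ has $W(J,b)\le V$ and $\|b-\beta_0\|>\rho_0$. There is a constant $C$, depending only on $K$, $B$ and $V$, such that*

$$\mathrm{pr}(\mathcal F\cap\mathcal T)\le C^\ell(\Gamma p/q)^q\big(\rho_0^{\,q-\ell}+R^qt^{\,q-\ell}\big). \tag{8}$$

*Proof.* We first show that one false fit produces a set of false fits of definite volume. On $\mathcal F\cap\mathcal T$, take $(J,b)$ as in $\mathcal F$. Lemma 1 gives $\|b-\beta_0\|\le2K\rho^*$. The set $S=S(b)\setminus O$ satisfies $|S|\ge\ell$ and $|S(b)|/|S|\le h/\ell\le B$. Consequently,

$$\sum_{i\in S}\{r_i(b)^2+\|X_{i,J}\|^2/q\}\le BV|S|.$$

Hold the data fixed. Let $\xi$ be uniform on $[-1,1]^J$, extended by zero outside $J$, and put $b'=b+\xi/(4\Gamma\sqrt q)$. Then $\|b'-b\|\le1$, so

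$$\rho_0/2\le\|b'-\beta_0\|\le4K\rho^*. \tag{9}$$

The mean over $\xi$ of $\sum_{i\in S}\{X_i(b'-b)\}^2$ is at most $BV|S|/48$. With $\xi$-probability at least $3/4$ this sum is at most $BV|S|$, and then $\sum_{i\in S}r_i(b')^2\le U|S|$.

For $i\notin O$ we always have $|X_i\xi|\le q\kappa$. By Hoeffding's inequality, $\max_{i\notin O}|X_i\xi|\le\kappa\{2q\log(8n)\}^{1/2}$ with $\xi$-probability at least $3/4$. In that case $\max_{i\notin O}|X_i(b'-b)|\le\sqrt2\,t/4<t/2$, so $|r_i(b')|>t/2$ for all $i\notin S\cup O$.

Let $\Omega_J$ be the set of $b'\in\mathbb R^J$ satisfying (9); it is nonrandom given the errors. We have shown that on $\mathcal F\cap\mathcal T$, for some $J$, the set of $b'\in\Omega_J$ for which $\mathcal E(b'-\beta_0)$ occurs has volume at least $\frac12(2\Gamma\sqrt q)^{-q}$. By Markov's inequality and Fubini's theorem,

$$\mathrm{pr}(\mathcal F\cap\mathcal T)\le2(2\Gamma\sqrt q)^q\sum_J\int_{\Omega_J}\mathrm{pr}\{\mathcal E(b'-\beta_0)\}\,db'. \tag{10}$$

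Since $L/\ell\le41K^4\sqrt V\,BR$, Lemma 2 bounds the integrand by $\{C_1\psi(\|b'-\beta_0\|)\}^\ell$. Here $C_1$ depends only on $K$, $B$ and $V$, and

$$\psi(s)=\begin{cases}1/s,&s\le t,\\ 1/t,&t<s\le Rt,\\ R/s,&s>Rt.\end{cases}$$

The function $\psi$ is nonincreasing. Split $\Omega_J$ into shells with radii $s_j=2^{j-1}\rho_0$, $j\ge0$. Each integral in (10) is then at most

$$C_1^\ell(10/\sqrt q)^q\sum_{j\ge0}s_j^q\psi(s_j)^\ell\le C_1^\ell(10/\sqrt q)^q\{2(\rho_0/2)^{q-\ell}+4R^qt^{q-\ell}\}.$$

The last step sums a geometric series in each of the three ranges, using $1\le q\le\ell-1$. There are at most $(ep/q)^q$ sets $J$, and (8) follows. ∎

### A.2 Proofs of the upper bounds

In all these results $2t\le\pi_n$. Hence $S(\beta_0)=G$ whenever $\max_i|\epsilon_i|<t$. Also, $\hat\gamma=_s\gamma_0$ whenever

$$|\tilde\gamma_i-\gamma_{i0}|<\max(t,|\gamma_{i0}|/2)\quad\text{for all } i. \tag{11}$$

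We use the standard fact that the largest absolute value among $n$ copies of a variable with a finite moment of order $2k$ is $o_p(n^{1/(2k)})$.

**Proof of Theorem 2.** With probability tending to one, $S(\beta_0)=G$, and then Lemma 1 gives

$$W(\beta_0)\le\frac1m\sum_{i\in G}(\epsilon_i^2+\|X_i\|^2/p)+\frac{4(Z+a)^2}{H^2}.$$

The right side is $O_p(1)$ by the moment conditions, (4) and $a\le H$. Fix $\varepsilon>0$. Choose $V\ge1$ such that, for large $n$, both $W(\beta_0)\le V-1$ and $Z\le\sqrt VH$ hold with probability at least $1-\varepsilon$. On this event $W(\tilde\beta)\le V$.

Apply Lemma 3 with $q=p$ and $\kappa=t$. The bound on the covariates in $\mathcal T$ holds with probability tending to one. We have $\Gamma\le1+\sqrt p$, $R=O\{(n/\ell)^{1/2}\}$ and $\ell\le(p+1)(\ell-p)$. Hence, for a constant $C_2$ not depending on $n$ or $\rho_0$,

$$\mathrm{pr}(\|\tilde\beta-\beta_0\|>\rho_0)\le\varepsilon+o(1)+(C_2/\rho_0)^{\ell-p}+\{C_2\Delta_n(\ell)/t\}^{\ell-p}.$$

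Since $t\to\infty$, any constant $\rho_0\ge2$ is eventually admissible. The last term tends to zero, and a large $\rho_0$ makes the preceding term at most $\varepsilon$. Thus $\|\tilde\beta-\beta_0\|=O_p(1)$.

Finally, $|\tilde\gamma_i-\gamma_{i0}|\le|\epsilon_i|+\|X_i\|\,\|\tilde\beta-\beta_0\|$. This is $o_p(t)$ uniformly over $i\notin O$. By (R3), its ratio to $|\gamma_{i0}|$ is $o_p(1)$ uniformly over $i\in O$. So (11) holds with probability tending to one. ∎

**Proof of Theorem 1.** Since $\ell-p\ge kp$, we have $\Delta_n(\ell)\le n^{1/(2k)}=o(t)$. The two maxima in Theorem 2 are $o_p(n^{1/(2k)})$. Hence Theorem 2 applies. ∎

**Proof of Corollary 1.** On the event $\hat\gamma=_s\gamma_0$, the sum in (1) runs over $G$. The limit law is that of least squares from $m$ independent and identically distributed observations. The matrix $E(X_0^{\rm T}X_0)$ is nonsingular by (R2). ∎

**Proof of Proposition 1.** Since $D(b)\le n<2h$, the last term of (2) is at most $4$. Thus $W(\tilde\beta)\le W(\beta_0)+1=O_p(1)$. When $W(\tilde\beta)$ is finite, the set $I=S(\tilde\beta)\cap G$ has at least $h+m-n$ elements, and

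$$cn\|\tilde\beta-\beta_0\|^2\le\sum_{i\in I}\{\epsilon_i-r_i(\tilde\beta)\}^2\le2\sum_i\epsilon_i^2+2nW(\tilde\beta)=O_p(n).$$

It follows that $\max_i|\tilde\gamma_i-\gamma_{i0}|=o_p(t)$, which gives (11). ∎

**Proof of Theorem 4.** A superscript $(i)$ refers to the sample without observation $i$. Each such sample satisfies (R1), and $\ell\ge(1+\delta)m^*(t)>q$. Let $J_0$ be a set of size $q$ containing the support of $\beta_0$. We have $Z^{(i)}\le Z+1$ and $H^{(i)}\ge H/\sqrt2$. On the event $\max_j|\epsilon_j|<t$, the window of $\beta_0$ in each deleted sample has at least $m-1\ge h$ points, so

$$\max_iW^{(i)}(J_0,\beta_0)\le\frac1{m-1}\sum_{j\in G}(\epsilon_j^2+\|X_{j,J_0}\|^2/q)+\frac{8(Z+1+a)^2}{H^2}=O_p(1).$$

Put $\kappa=3K\log(np)$. By (H2), $\max_{i,j}|X_{ij}|\le\kappa$ with probability tending to one. Given $\varepsilon>0$, we can therefore fix $V$ such that, for large $n$ and with probability at least $1-\varepsilon$, all the events $\mathcal T^{(i)}$ hold and every deleted fit has criterion value at most $V$.

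Apply Lemma 3 to each deleted sample with $\rho_0=t/\log^2n$. Here $\Gamma=O\{\log^2(np)\}$ and $R\le3\{(n/q)\log(2p)\}^{1/2}$. Also,

$$\rho_0^{\,q-\ell}+R^qt^{q-\ell}\le2(\log n)^{2\ell}R^qt^{q-\ell}.$$

The logarithm of the bound (8) is thus at most

$$\{m^*(t)-\ell\}\log t+O\{\ell\log\log n+q\log\log(np)\}. \tag{12}$$

We have $\log n\le2k\log t$. Since $q\le n$, we also have

$$q\log(np)\le q\log(p/q)+2q\log n\le4k\,m^*(t)\log t\le4k\,\ell\log t.$$

The remainder in (12) is therefore $o(\ell\log t)$. As $m^*(t)\le\ell/(1+\delta)$, the bound (8) is at most $n^{-c\ell}$ for some $c>0$ and all large $n$. Because $\ell\to\infty$, a union bound over $i$ costs $o(1)$. Since $\varepsilon$ was arbitrary, $\max_i\|\tilde\beta^{(i)}-\beta_0\|\le\rho_0$ with probability tending to one.

By (H1), the $2q$-sparse vector $\tilde\beta^{(i)}-\beta_0$ is independent of $X_i$. Condition (H2) gives

$$\mathrm{pr}\big\{|X_i(\tilde\beta^{(i)}-\beta_0)|>t/2,\ \|\tilde\beta^{(i)}-\beta_0\|\le\rho_0\big\}\le2\exp\{-\log^2n/(2K)\}=o(1/n).$$

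Together with $\max_i|\epsilon_i|=o_p(t)$, this proves (11) with probability tending to one. The claim about $\hat\beta$ follows from (1). ∎

### A.3 Proofs of the lower bounds

Consider normal data with $a=0$. Let $1\le q\le\min(m,p)$, $m\le n$ and $\pi_n\ge1$, and put

$$\rho=\pi_n(n/m)^{1/2},\qquad \tau_0=2\pi_nn/m,\qquad \tau^2=\tau_0^2+1.$$

We use the following prior. The set $G$ is uniform among sets of size $m$. Independently, $\beta$ has the law $\nu$ under which its support is uniform among sets of size $q$ and its nonzero entries are independent and uniform on $[\rho/\sqrt q,\,2\rho/\sqrt q]$. The shifts outside $G$ are independent $N(0,\tau_0^2)$ variables conditioned to have magnitude at least $\pi_n$.

The next lemma uses a change of measure of the kind familiar from converses in channel coding (Polyanskiy, Poor and Verdú, 2010).

**Lemma 4.** *Fix $A\ge1$ and $\zeta\in(0,1]$. Let $\mathcal L$ be a possibly randomized list of at most $N_0$ sets, computed from the data. There is a constant $C$, depending only on $A$ and $\zeta$, such that under the prior*

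$$\mathrm{pr}(G\in\mathcal L)\le\frac4A+N_0C^m\Big\{\omega\Big(\frac qp\Big)^{(1-\zeta)q}\Big(\frac mn\Big)^{q/2}\pi_n^{m-q}+\Big(\frac mn\Big)^{m/2}\Big\}, \tag{13}$$

*where $\omega=2$ if $m>q$, and $\omega=3+\log_2\rho$ if $m=q$.*

*Proof. Step 1: the likelihood ratio.* Let $P$ be the joint law of $(G,\beta,X,y)$. Under $Q$, let $(G,\beta,X)$ have the same law, and let $y\sim N(0,\tau^2I_n)$ be independent of it. Write $z=y-X\beta$, and let $\phi_\tau$ be the $N(0,\tau^2)$ density.

The conditioning of a shift removes probability $w\le\pi_n/\tau_0=m/(2n)$. Under $P$, an outlying $z_i$ therefore has density at most $\phi_\tau/(1-w)$, and $(1-w)^{-n}\le e^m$. A good $z_i$ has density $\phi_1\le\tau\phi_\tau$. Hence

$$\frac{dP}{dQ}\le(e\tau)^me^T,\qquad T=\frac{\|y\|^2-\|z\|^2}{2\tau^2}=\frac{z^{\rm T}X\beta}{\tau^2}+\frac{\|X\beta\|^2}{2\tau^2}.$$

Under $P$, the variables $z$, $X$ and $\beta$ are independent, $E\|z\|^2\le2n\tau^2$, and $n\|\beta\|^2\le4n\rho^2\le m\tau^2$. Thus $E_P|T|\le(2m)^{1/2}+m/2\le2m$.

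*Step 2: the prior mass that fits the good points.* For $|S|=m$, define the statistic

$$N(S)=\nu\{\beta':\|y_S-X_S\beta'\|^2\le Am\}.$$

If $\|\epsilon_G\|^2\le Am$, every $\beta'$ counted in $N(G)$ has $\|X_G(\beta'-\beta)\|^2\le4Am$. The chi-squared bound $\mathrm{pr}(\chi_m^2\le xm)\le(ex)^{m/2}$ gives

$$E_P\{N(G)1(\|\epsilon_G\|^2\le Am)\}\le(4eA)^{m/2}\sup_\beta\int\max(1,\|\beta'-\beta\|)^{-m}\,d\nu(\beta'), \tag{14}$$

where the supremum is over the support of $\nu$.

Let $J$ and $J'$ be the supports of $\beta$ and $\beta'$. If $|J'\setminus J|\ge\zeta q$, then $\|\beta'-\beta\|\ge\rho\sqrt\zeta$. The complementary event has $\nu$-probability at most

$$2^q\sum_{j<\zeta q}\binom pj\Big/\binom pq\le2^q\Big(\frac{ep}{\zeta q}\Big)^{\zeta q}\Big(\frac qp\Big)^q\le(2e)^q\Big(\frac qp\Big)^{(1-\zeta)q}.$$

Given $J'$, the probability that $\|\beta'-\beta\|\le s$ is at most $(5s/\rho)^q$, and always $\|\beta'-\beta\|\le4\rho$. The conditional mean of the integrand in (14) is therefore at most

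$$\sum_{j\ge0:\ 2^j\le4\rho}2^{-jm}(10\cdot2^j/\rho)^q\le\omega(10/\rho)^q.$$

Thus (14) is at most

$$\eta:=(4eA)^{m/2}\{\omega(20e/\rho)^q(q/p)^{(1-\zeta)q}+(\rho\sqrt\zeta)^{-m}\}.$$

*Step 3: the change of measure.* Let

$$\mathcal A=\{T\le Am,\ \|y_G-X_G\beta\|^2\le Am,\ N(G)\le A\eta\}.$$

Markov's inequality gives $P(\mathcal A^c)\le2/A+1/A+1/A$. Under $Q$, the set $G$, the vector $\beta$ and the data are independent. Therefore

$$\begin{aligned}P(\{G\in\mathcal L\}\cap\mathcal A)&\le(e^{1+A}\tau)^m\binom nm^{-1}E_Q\sum_{S\in\mathcal L,\ |S|=m}N(S)1\{N(S)\le A\eta\}\\&\le N_0(3e^{1+A}\pi_n)^mA\eta.\end{aligned}$$

Here we used $\tau\le3\pi_nn/m$ and $\binom nm\ge(n/m)^m$. Substituting the values of $\eta$ and $\rho$ gives (13). ∎

A bound on the prior average of $\mathrm{pr}(\hat G=G)$ holds for at least one parameter in the support of the prior. We also note that, for any constant $C$ and $1\le m=o(n)$,

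$$C^m(m/n)^{m/2}=O(n^{-1/2}), \tag{15}$$

because the left side decreases in $m$ for $m\le n/(eC^2)$.

**Proof of Theorem 3.** (i) Since $(n/m)^{p/2}\ge\Delta_n(m)\to\infty$, we have $m=o(n)$. Apply Lemma 4 with $q=p$, $\zeta=1$ and $\mathcal L=\{\hat G\}$. As $m\le(p+1)(m-p)$, the right side of (13) is at most

$$4/A+2\{C'\pi_n/\Delta_n(m)\}^{m-p}+O(n^{-1/2})$$

for a constant $C'$. Let $n\to\infty$, and then $A\to\infty$.

(ii) Put $\ell=(k+1)p-1\ge p$. Choose $c$ with $1/(2k)<c<p/\{2(\ell-p)\}$, reading the upper limit as infinity if $\ell=p$. This is possible because $\ell-p=kp-1$. Then $\pi_n=n^c$ satisfies (C1).

Use the prior with $q=p$, with $n-2a$ observations and with $\ell$ good points. The expression in braces in (13) is $O(n^{-c'})$ for some $c'>0$. Hence every list whose size is bounded by a fixed power of $\log n$ contains the good set with probability $o(1)$. This proves the claim for $a=0$.

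Now let $a\ge1$. Draw a parameter $\theta_1$ from this prior, and data $\mathcal D$ from $\theta_1$. Given $\mathcal D$, draw $\theta_2$ from the posterior, independently of $\theta_1$. Let $G_j$ and $\beta_j$ be the good set and the coefficient vector of $\theta_j$. We claim that

$$\mathrm{pr}(\|\beta_1-\beta_2\|\le\pi_n\log n)\to0. \tag{16}$$

Take a $(\pi_n/\log n)$-net, with at most $(3\log^2n)^p$ points, of the ball of radius $\pi_n\log n$ about $\beta_2$. List the sets $\{i:|r_i(b)|\le\pi_n/2\}$ for $b$ in this net. With probability tending to one, $\max_i\|X_i\|\le(\log n)/5$ and $\max_i|\epsilon_i|\le\pi_n/5$. If the event in (16) also occurs, some net point has all its residuals within $2\pi_n/5$ of the shifts of $\theta_1$, so the list contains $G_1$. The list is a randomized function of $\mathcal D$, and (16) follows.

Append two blocks $O_1$ and $O_2$ of $a$ observations each. They have fresh standard normal rows and errors, and $y_i=X_i\beta_j+\epsilon_i$ for $i\in O_j$. The pairs $(\theta_1,\mathcal D)$ and $(\theta_2,\mathcal D)$ have the same law. Hence, for either $j$, conditionally on $\theta_j$ the enlarged sample follows (R1), with good set $G_j\cup O_j$ of size $m$ and adversarial set $O_{3-j}$.

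The adversarial shifts are $X_i(\beta_{3-j}-\beta_j)$. By (16), and since $a$ is fixed, they all have magnitude at least $\pi_n$ with probability tending to one. Replace any smaller one by $\pi_n$. This changes probabilities by $o(1)$, and (R3) then holds.

The two good sets $G_1\cup O_1$ and $G_2\cup O_2$ are different, so a procedure applied to the enlarged sample equals at most one of them. For one value of $j$, its average success probability is thus at most $1/2+o(1)$. ∎

**Proof of Theorem 5.** Suppose first that $m>q$. Apply Lemma 4 with $\zeta=\delta/2$ and $\mathcal L=\{\hat G\}$, and write $m^*=m^*(\pi_n)$. All three terms in

$$m^*\log\pi_n=q\log\pi_n+q\log(p/q)+(q/2)\log(n/q)$$

are nonnegative, and $q\log(m/q)\le m$. The logarithm of $C^m$ times the first term in braces in (13) is therefore at most

$$O(m)+\{m-(1-\zeta)m^*\}\log\pi_n\le m\{O(1)-(\delta/2)\log\pi_n\}\to-\infty.$$

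The second term is handled by (15).

If $m\le q$, apply Lemma 4 with sparsity $m$ in place of $q$, which is allowed because an $m$-sparse vector is $q$-sparse. Then $\omega=O(\log n)$, and by (15) the bound is $4/A+O(n^{-1/2}\log n)$.

In both cases, let $n\to\infty$ and then $A\to\infty$. ∎
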